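# A Short Proof of the Approximation Guarantee for Fair Influence Maximization Based on Reverse Influence Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair influence maximization asks for $k$ seed nodes whose influence reaches each of $\ell$ groups in a social network. Lin et al. (2023) showed that, for $\ell=o(k/\log^3k)$, a feasible coverage target can be approximated from sampled reverse reachable sets with ratio $\omega(1-1/e)^2-\lambda-\epsilon$ and high probability. Here $\omega\to1$, and $\lambda,\epsilon$ are precision parameters. Their proof rests on a three-stage randomized method for multi-objective submodular maximization. We prove the guarantee from first principles, with the same samples and the same success probability, by replacing that method with one deterministic greedy loop. The analysis uses a single potential and the inequality $\prod_i(1+a_i)\ge1+\sum_i a_i$ for $a_i\ge0$. The ratio is at least $2/5-\epsilon$ when $k\ge64\ell$, and at least $1-1/e-3\epsilon/2-o(1)$ when $\ell=o(k)$. Our sampling lemma also gives the conclusion for the original method whenever that method attains its ratio on the samples, which is the premise of the original proof.

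## 1. Introduction

Online social networks carry advertisements, news and public announcements. Influence maximization is the problem of choosing a few users from whom a message spreads as widely as possible (Kempe, Kleinberg, & Tardos, 2003). A seed set with a large total spread may still miss a whole group of the population. It is therefore natural to require that a fraction $\alpha$ of every group be reached.

Lin et al. (2023) addressed this requirement with their attribute-based reverse influence sampling (ABRIS) framework. Their main result, Theorem 4.6, says that seeds chosen from samples alone approximately meet the requirement in all groups. A proof has to overcome two difficulties.

The first is estimation: the samples must reflect the true influence of every candidate set. A standard tail bound handles this.

The second is selection: one set must serve all groups, although no single node need help all of them. Most of the work lies here. Lin et al. delegate it to the Multiplicative-Weight-Updates (MWU) method of Udwani (2021). The analysis of MWU needs a preprocessing stage for nodes with large gains, a regret bound, a comparison between the multilinear extension and the concave closure, and a concentration theorem for swap rounding.

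We show that none of these four ingredients is needed. We measure progress by a product with one factor per group. A greedy step multiplies it by $\prod_i(1+a_i)\ge1+\sum_i a_i$, where $a_i\ge0$ is the weighted gain of group $i$. This bound has no error term, however large the gains are, so nothing has to be preprocessed. Nodes are added one at a time, so nothing has to be rounded. Our contributions are the following.

- We give a self-contained proof of the ABRIS guarantee for feasible targets, with a greedy loop in place of MWU. It consists of two short lemmas and assumes no earlier approximation or concentration theorem.
- The proof needs only $k\ge64\ell$, in place of $\ell=o(k/\log^3k)$. For $\ell=o(k)$, it gives the ratio $1-1/e-3\epsilon/2-o(1)$.
- For a feasible target, the number of samples we need does not depend on the optimal influence of the individual groups.

## 2. Related Work

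We review the sampling technique, and then the selection methods closest to ours.

### 2.1 Influence Maximization Problem

Kempe et al. (2003) described a cascade by reachability in a random subgraph and applied the greedy analysis of Nemhauser, Wolsey, and Fisher (1978). Borgs, Brautbar, Chayes, and Lucier (2014) introduced reverse influence sampling. Tang, Xiao, and Shi (2014) analyzed it by a tail bound and a union bound over seed sets, and Lin et al. (2023) applied this analysis to each group. Our estimation step follows the same plan and is not new. Lemma 4.1 is the exponential moment argument of Chernoff (1952), in a relative form familiar from learning theory (Haussler, 1992).

### 2.2 Fair Influence Maximization

Tsang, Wilder, Rice, Tambe, and Zick (2019) reduced group fairness to multi-objective submodular maximization. This problem is inapproximable in general unless P = NP (Krause, McMahan, Guestrin, & Gupta, 2008). For few objectives, Chekuri, Vondrák, and Zenklusen (2010), Udwani (2021) and Tsang et al. compute a fractional solution and round it. Udwani also gives a deterministic algorithm, whose running time is exponential in $\ell$. Rui et al. (2025) give simple sampling-based algorithms, with ratio about $(1-1/e)/\ell$ in general and about $1-1/e$ for mutually disconnected groups.

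The closest work, and the simplest earlier route to the guarantee that we know, is that of Spaeh and Miyauchi (2025). They also add one element at a time, and they obtain the ratio $1-1/e-\delta$ for $k\ge108\,\ell\log\ell/\delta^3$. Each element is drawn from the solution of a linear program. Their proof uses a martingale inequality, preprocessing, a lemma on the budget lost to preprocessing, and independent repetitions. Lemma 4.2 uses none of these.

Several ideas in that lemma are borrowed. Capping each objective at its target is due to Krause et al. (2008), and averaging over an optimal set to Nemhauser et al. (1978). Our potential is a variant of the logarithmic potential for continuous max-min resource sharing (Grigoriadis, Khachiyan, Porkolab, & Villavicencio, 2001). Advancing a barrier between greedy steps is in the spirit of Batson, Spielman, and Srivastava (2012). In submodular maximization, Badanidiyuru, Karbasi, Kazemi, and Vondrák (2020) use barriers for knapsack constraints, and Aggarwal (2026) uses a potential for several objectives derived from one submodular function. What we add is the observation that the logarithmic potential handles the discrete max-min problem directly.

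## 3. Problem Formulation

Let $G=(V,E,W)$ be a network with $n$ nodes, and let $k\le n$ be the budget. Influence follows the Independent Cascade model. The seeds are active at the start, and each newly active node $u$ tries once to activate each inactive neighbor $v$, succeeding independently with probability $W(u,v)$. The groups $V_1,\dots,V_\ell\subseteq V$ are nonempty and may overlap. Table 1 collects the notation. Logarithms are natural.

**Table 1: Notations**

| Notation | Description |
|---|---|
| $n_i$ | The size of group $V_i$ |
| $p_i(S)$ | The expected fraction of $V_i$ activated by the seed set $S$ |
| $q_i$ | The maximum of $p_i(S)$ over size-$k$ sets ($OPT_i/n_i$ in Lin et al.) |
| $\theta_i$ | The number of samples for group $i$, fixed before they are drawn |
| $\hat p_i(S)$ | The estimate of $p_i(S)$ from these samples (Section 4.1) |
| $L_i$ | $\log\left(2n_i\ell\binom nk\right)$ |

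**Definition 3.1** (Multi-objective problem). *A target $\alpha>0$ is feasible if some size-$k$ set $S^*$ has $p_i(S^*)\ge\alpha$ for all $i$. A size-$k$ set $S$ is a $c$-approximate solution if $p_i(S)\ge c\alpha$ for all $i$.*

In this notation, Theorem 4.6 of Lin et al. (2023) assumes $\epsilon\in(0,1)$, $\ell=o(k/\log^3k)$ and

$$\theta_i\ge\frac{(2q_i+\epsilon\alpha)L_i}{\epsilon^2\alpha^2}\qquad\text{for all }i.\tag{1}$$

It concludes that MWU, run on the estimates with precision $\lambda>0$, finds an $(\omega(1-1/e)^2-\lambda-\epsilon)$-approximate solution for a feasible target with probability at least $1-1/\min_i n_i$. The factor $\omega\le1$ tends to $1$. Since $(1-1/e)^2<2/5$, a ratio of $2/5-\epsilon$ exceeds this one for all $\omega$ and $\lambda$.

## 4. The ABRIS Framework with Greedy Selection

We prove one lemma on estimation and one on selection, and then combine them.

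### 4.1 Preliminary

Let $g$ be the random subgraph that keeps each edge $(u,v)$ independently with probability $W(u,v)$.

**Definition 4.1** (Reverse reachable set; Borgs et al., 2014). *A reverse reachable (RR) set for group $i$ is the set of nodes that can reach $v$ in $g$, where $v$ is uniform in $V_i$ and independent of $g$. Given $\theta_i$ independent RR sets for group $i$, $\hat p_i(S)$ is the fraction of them that intersect $S$.*

A cascade tries each edge at most once, so its coins can be tossed in advance. The activated nodes are then those reachable from $S$ in $g$. Hence an RR set for group $i$ meets $S$ with probability $p_i(S)$, and

$$\theta_i\,\hat p_i(S)\sim\mathrm{Binomial}(\theta_i,p_i(S)).\tag{2}$$

Each $\hat p_i$ is nonnegative and monotone. It is also submodular, because a node covers no more new RR sets when added to a larger set than when added to a smaller one.

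### 4.2 Sampling and Influence Estimation

**Lemma 4.1.** *Let $\theta\hat p\sim\mathrm{Binomial}(\theta,p)$, and let $t,q,L>0$ satisfy $\theta\ge(2+t)L/(t^2q)$. With probability larger than $1-2e^{-L}$,*

$$|\hat p-p|<t(p+q)/2.$$

*Proof.* The case $p=0$ is trivial, so let $p>0$. For positive $a\ne1$ we have $\mathbb E[a^{\theta\hat p}]=(1+(a-1)p)^\theta<e^{(a-1)p\theta}$. By Markov's inequality, with probability larger than $1-e^{-L}$,

$$\hat p\log a<(a-1)p+\frac L\theta\le(a-1)p+\frac{t^2q}{2+t}.$$

For $a=1+t$, the bound $\log(1+t)\ge2t/(2+t)$ gives $\hat p<p+t(p+q)/2$. For $a=e^{-t}$, the bound $e^{-t}-1\le-t+t^2/2$ gives $\hat p>p-t(p+q)/2$. □

We will apply the lemma to Eq. (2), with $L=L_i$, for all groups and all size-$k$ sets at once. The total failure probability is then less than

$$\sum_{i=1}^{\ell}\binom nk\,2e^{-L_i}=\sum_{i=1}^{\ell}\frac1{\ell n_i}\le\frac1{\min_i n_i}.\tag{3}$$

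### 4.3 Node Selection

Let $f_1,\dots,f_\ell$ be nonnegative monotone submodular functions on the subsets of $V$. Let $\tau>0$ be a target, and suppose $\ell<k$. Put $s=\sqrt{\ell/k}$ and $M=sk=\ell/s$. Define

$$r_i(S)=\max\Big\{0,\,1-\frac{f_i(S)}\tau\Big\},\qquad B(S,z)=\sum_i\frac{z\,r_i(S)}{1-z\,r_i(S)}.$$

We call $r_i(S)$ the *deficit* of group $i$. Algorithm 1 keeps all deficits below a barrier $1/z$ and gives the most weight to the groups nearest to it.

> **Algorithm 1** BarrierGreedy$(\{f_i\},\tau,k)$
>
> 1. $S=\emptyset$, $z=1-s$
> 2. **while** $|S|<k$ and some $r_i(S)>0$ **do**
> 3. $\quad$ Increase $z$ until $B(S,z)=M$
> 4. $\quad$ Set $w_i=z/(1-z\,r_i(S))$ for all $i$
> 5. $\quad$ Add to $S$ a node $v$ maximizing $\sum_i w_i\,\big(r_i(S)-r_i(S\cup\{v\})\big)$
> 6. **return** $S$, padded arbitrarily to size $k$

**Lemma 4.2.** *If some size-$k$ set $S^*$ has $f_i(S^*)\ge\tau$ for all $i$, then Algorithm 1 returns a set $S$ with $f_i(S)\ge\beta\tau$ for all $i$, where*

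$$\beta=1-\frac1{(1+s)^{1/s}\,(1-s)\,s^s}.\tag{4}$$

*Proof.* The algorithm maintains $z\,r_i(S)<1$ for all $i$, and $B(S,z)\le M$. This holds initially, since $r_i\le1$ gives $B\le\ell(1-s)/s\le M$. Line 3 is well defined and preserves it, because $B$ increases continuously to infinity as $z$ approaches $1/\max_i r_i(S)$. Line 5 preserves it because no deficit increases. Consider the potential

$$\Phi=z^M\prod_i\big(1-z\,r_i(S)\big).$$

*Line 3 does not decrease $\Phi$*, because $\partial_z\log\Phi=(M-B)/z\ge0$.

*Line 5 multiplies $\Phi$ by at least $1+s$.* Write $\Delta_i(v)=r_i(S)-r_i(S\cup\{v\})\ge0$. For each $i$,

$$\sum_{v\in S^*}\Delta_i(v)\ge r_i(S).\tag{5}$$

This is clear if $r_i(S\cup\{v\})=0$ for some $v\in S^*$. Otherwise each term equals $(f_i(S\cup\{v\})-f_i(S))/\tau$, and by submodularity and monotonicity the sum is at least $(f_i(S^*)-f_i(S))/\tau\ge r_i(S)$.

Multiplying Eq. (5) by $w_i$ and summing over $i$ gives $\sum_{v\in S^*}\sum_i w_i\Delta_i(v)\ge B(S,z)=M$. So the chosen node $v$ has $\sum_i w_i\Delta_i(v)\ge M/k=s$, and in particular $v\notin S$. Adding it multiplies $\Phi$ by

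$$\prod_i\big(1+w_i\Delta_i(v)\big)\ge1+\sum_i w_i\Delta_i(v)\ge1+s.$$

If the loop stops early, all deficits are zero and we are done. Otherwise it runs $k$ times, starting from $\Phi\ge(1-s)^Ms^\ell$. At the end,

$$z^M\ge\Phi\ge(1+s)^k(1-s)^Ms^\ell.$$

Taking $M$-th roots gives $z\ge(1+s)^{1/s}(1-s)s^s$. Hence $r_i(S)<1/z\le1-\beta$ for all $i$. □

The three factors in the denominator of Eq. (4) decrease on $(0,1/8]$, and their product at $s=1/8$ exceeds $1.73$. As $s\to0$, the product is $e-O(s\log(1/s))$. Therefore

$$\beta>0.42\ \text{ if }k\ge64\ell,\qquad\qquad\beta=1-1/e-o(1)\ \text{ if }\ell=o(k).\tag{6}$$

We can now prove the main theorem. Part (a) is the complete guarantee, and part (b) covers the original selection method.

**Theorem 4.3.** *Let $\alpha>0$ and $\epsilon\in(0,1)$. Each of the following conclusions holds with probability larger than $1-1/\min_i n_i$.*

*(a) Suppose that $\alpha$ is feasible, $\ell<k$, and $\theta_i\ge(2+\epsilon)L_i/(\epsilon^2\alpha)$ for all $i$. (For feasible $\alpha$, the last condition follows from Eq. (1).) Then* BarrierGreedy$(\{\hat p_i\},(1-\epsilon)\alpha,k)$ *returns a $c$-approximate solution, where*

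$$c=\frac{2(1-\epsilon)\beta-\epsilon}{2+\epsilon}.$$

*If $k\ge64\ell$, then $c\ge2/5-\epsilon$. If $\ell=o(k)$, then $c\ge1-1/e-3\epsilon/2-o(1)$.*

*(b) Suppose that Eq. (1) holds. Then, for every $b$, every size-$k$ set $S$ with $\hat p_i(S)\ge b\alpha$ for all $i$ is a $(b-\epsilon)$-approximate solution.*

*Proof.* (a) Feasibility gives $q_i\ge\alpha$, so Eq. (1) implies the stated bound on $\theta_i$. Apply Lemma 4.1 with $t=\epsilon$ and $q=\alpha$. By Eq. (3), with the required probability, all groups and all size-$k$ sets satisfy

$$|\hat p_i(S)-p_i(S)|<\epsilon\,(p_i(S)+\alpha)/2.\tag{7}$$

For a set $S^*$ witnessing feasibility, this gives $\hat p_i(S^*)\ge(1-\epsilon)\alpha$ for all $i$. So Lemma 4.2 applies, and by Eq. (7) the output $S$ satisfies

$$\beta(1-\epsilon)\alpha\le\hat p_i(S)\le(1+\epsilon/2)\,p_i(S)+\epsilon\alpha/2.$$

This rearranges to $p_i(S)\ge c\alpha$.

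The two bounds on $c$ follow from Eq. (6). If $\beta>0.42$, then

$$(2+\epsilon)(c-2/5+\epsilon)\ge\epsilon^2-0.24\epsilon+0.04\ge(\epsilon-0.2)^2\ge0.$$

Also $c=\beta-\epsilon(3\beta+1)/(2+\epsilon)\ge\beta-3\epsilon/2$, since $\beta\le1-1/e<2/3$.

(b) Apply Lemma 4.1 with $q=q_i$ and $t=\epsilon\alpha/q_i$, for which its hypothesis is exactly Eq. (1). By Eq. (3) and $p_i(S)\le q_i$, with the required probability $|\hat p_i(S)-p_i(S)|<\epsilon\alpha$ for all groups and all size-$k$ sets. □

**Relation to the original statement:** The assumption $\ell=o(k/\log^3k)$ implies $k\ge64\ell$ for large $k$. Part (a) thus achieves the ratio and the probability of Theorem 4.6 of Lin et al. under its hypotheses.

Nothing is lost for small $k$ either. Theorem 9 in the arXiv version of Udwani (2021) has $\omega=(1-\eta)(1-\ell/(k\eta^3))$, where $\eta=\min\{1/(8\log\ell),(\ell/k)^{1/4}\}$. If $\ell\ge2$ and $k<64\ell$, then $\eta<1/4$ and $\omega<0$, so the original claim is empty. It is also empty for $\ell=k=1$. If $\ell=1<k$, Eq. (5) shows that each round multiplies the deficit by at most $1-1/k$, so $\beta$ may be replaced by $1-1/e>0.42$.

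For MWU itself, the proof of Lin et al. starts from the premise that its output satisfies $\hat p_i(S)\ge b\alpha$ for all $i$, with $b=\omega(1-1/e)^2-\lambda$. Part (b) gives their conclusion from the same premise, and we do not reanalyze MWU. Udwani's theorem supplies the premise with constant probability per run, provided the target is feasible for the estimates. Part (a) needs no such premise. Lemma 4.1 also contains the two estimation theorems of Lin et al.: their Theorem 4.5 is the case used in part (b), and their Theorem 4.4 is the case $q=q_i$, $t=\epsilon$.

**Complexity:** For each node and group, store the number of uncovered RR sets that contain the node. Line 5 then costs $O(\ell n)$ arithmetic operations per round. All updates together cost $O(H)$, where $H$ is the total size of the RR sets.

Line 3 need not be solved exactly. Let $k\ge64\ell$ and $\lambda\in(0,1)$, and accept any $z$ with $(1-\lambda)M\le B\le M$. Each round then multiplies $\Phi$ by at least $1+(1-\lambda)s\ge(1+s)^{1-\lambda}$, so the final bound on $z$ loses a factor of at most $e^\lambda$. Hence $\beta$ and $c$ drop by at most $0.58(e^\lambda-1)\le\lambda$. The resulting ratio $2/5-\lambda-\epsilon$ still exceeds the original one.

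Bisection on $[z,1/\max_i r_i]$ finds such a value in $O(\log(k/\lambda))$ steps. Indeed, the exact root $z^*$ satisfies $z^*\max_i r_i\ge M/(M+\ell)\ge1/2$. Below the root we have $z\,\partial_zB\le(1+M)B$, so all of $[e^{-\lambda/(1+M)}z^*,z^*]$ is acceptable.

Selection therefore takes $O(k\ell(n+\log(k/\lambda))+H)$ operations. The term $k\ell n$ has a factor $k$ that the query bound of MWU avoids. However, Lin et al. already spend $O(k\ell n)$ time on upper bounds for the $q_i$, which part (a) does not use.

## 5. Conclusion and Discussion

The approximation guarantee of ABRIS for feasible targets follows from one binomial tail estimate and one potential argument, once MWU is replaced by a weighted greedy loop. Two points may be useful in further work.

- Lemma 4.2 uses only nonnegativity, monotonicity and submodularity. It gives a deterministic $(1-1/e-o(1))$-approximation to any feasible target for any $o(k)$ such objectives. We do not know whether its error term $O(\sqrt{\ell/k}\,\log(k/\ell))$ can be improved.
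- Like the original theorem, Theorem 4.3 concerns a fixed target in the max-min phase of the algorithm of Lin et al. It makes no claim about their heuristic second phase or their disparity-penalized objective.
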